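# A Short Proof of Optimality for Risk-Tolerant Unidirectional Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor converts dollars to yen over $n$ periods, at rates in a known interval $[m,M]$, and forecasts that the rate will reach $m+\Delta$. He tolerates a competitive ratio of $t$ times the optimal one. Al-Binali proposed a two-stage strategy that holds this tolerated ratio until the forecast comes true. His main theorem says that no other risk-tolerant algorithm guarantees a better ratio when the forecast is correct.

We give a short, self-contained proof for all $n\ge1$, $t\ge1$ and $0\le\Delta\le M-m$. It rests on one observation. Any rival with the same guarantees must secure each yen no later than the strategy does, hence at no better a rate, and hence for no fewer dollars.

**Keywords:** Competitive analysis, Forecast, One-way trading, Online algorithms, Reward, Risk.

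# Chapter 1. Introduction

An investor who acts on a forecast must decide how much he is prepared to lose if it is wrong. The risk-reward framework of al-Binali [1, 2] makes this precise. The investor caps his competitive ratio over all inputs, and subject to that cap he minimizes his ratio over the inputs that agree with the forecast.

The main theorem of [1] (Theorem 5.7, with Corollaries 5.4 and 5.8) solves this problem for unidirectional trading with bounded rates, under the forecast that the rate will reach a given level. It states that a threat based strategy, called TS2, respects the cap and is optimal. We prove this in two steps.

- We show that if any online algorithm can give a certain guarantee, then the threat based strategy can give it without running out of dollars. The proof is one comparison of integrands, made on an arbitrary exchange rate sequence.
- We apply this to algorithms whose ratios approach the optimum.

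The first stage of TS2 has two inequivalent descriptions in [1]. We use the one from which [1] derives its trading formulas, namely holding the tolerated ratio. Remark 3.4 shows that the theorem is false for the other.

Chapter 2 gives the definitions and reviews earlier proofs. Chapter 3 presents the algorithm and the proof, which is contained in Section 3.2. It ends with a formula for the optimal ratio, which the proof does not use. Chapter 4 concludes.

# Chapter 2. Unidirectional Trading with a Forecast

## 2.1 Definitions and Concepts

Fix $n\ge1$ and $0<m<M$, all known to the investor. By scaling, we may assume that he starts with one dollar. In period $i$ he is offered a rate $e_i\in[m,M]$. An *online algorithm* $A$ then converts $s_i^A\ge0$ dollars, an amount depending only on $e_1,\dots,e_i$, subject to $\sum_{i=1}^n s_i^A=1$.

Let $d_i^A$ and $y_i^A$ be the dollars and yen that $A$ holds after period $i$. Let $U_i=\max_{j\le i}e_j$ and $U_0=m$. The optimal offline algorithm makes $U_n$ yen, so the *competitive ratio* of $A$ and the *optimal competitive ratio* are

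$$r_A=\sup\frac{U_n}{y_n^A},\qquad r^\star=\inf_A r_A,$$

where the supremum is over all exchange rate sequences.

Fix a *tolerance* $t\ge1$ and a number $0\le\Delta\le M-m$. The *risk-tolerant* algorithms are those in $I_t=\{A\mid r_A\le tr^\star\}$. The *forecast* $F_2$ is the set of sequences with $U_n\ge m+\Delta$. The *restricted ratio* of $A$ and the *optimal restricted ratio* are

$$\hat r_A=\sup_{F_2}\frac{U_n}{y_n^A},\qquad \hat r^\star=\inf_{A\in I_t}\hat r_A .$$

The *reward* of $A$ is $r^\star/\hat r_A$, so maximizing the reward means minimizing $\hat r_A$.

## 2.2 Earlier Proofs

The proof in [1] first restricts attention to sequences that rise and then drop to $m$. It obtains risk-tolerance from an auxiliary algorithm. It obtains optimality from two lemmas on signed perturbations of the trades, one of them proved by induction. Our references are to this report, as we have not consulted the full text of the journal version [2].

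Threat based strategies, and the threat of a permanent drop to $m$, are due to El-Yaniv *et al.* [4], who treat the problem without a forecast. They construct a worst case sequence, offer it to a rival, and drop the rate once the rival's total spending falls behind.

The simplest version of this argument that we know, and the closest to ours, is that of Lin *et al.* [6, Lemma 7 and Theorem 6]. It covers concave revenues, with an unknown number of periods and no forecast. Like us, they parametrize the strategy by its ratio and ask when it stays within budget. They then show that there is a worst case input with ordered marginal revenues, stop it at the first period in which the rival has sold no more in total, and sum by parts. For a known number of periods, Wang *et al.* [8] give another analysis, using duality and Gronwall's inequality.

Iwama and Yonezawa [5] extend al-Binali's forecasts in a continuous model. Sun *et al.* [7] and Angelopoulos *et al.* [3] study predictions of the maximum rate when the number of periods is unknown, using threshold functions that solve differential equations. In particular, [3] shows that a unimodal step function of required ratios is attainable exactly when one particular threshold algorithm stays within budget. This is the closest earlier statement to our Lemma 3.1.

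Threshold analyses write the yen earned as an integral over the dollars spent. We use the inverse change of variables and compare two algorithms yen by yen. This removes the need to find a worst case input, to put the rates in order, or to choose a stopping period.

# Chapter 3. An Optimal Risk-Tolerant Algorithm

## 3.1 The Algorithm

The amount that $A$ has *secured* after period $i$ is $w_i^A=y_i^A+md_i^A$. This is the number of yen it ends with if all later rates equal $m$. We have

$$w_0^A=m,\qquad w_i^A-w_{i-1}^A=s_i^A(e_i-m)\ge0. \tag{3.1}$$

Thus securing one more yen in period $i$ costs $1/(e_i-m)$ dollars.

A *target* is a function $g$ on $[m,M]$ with $g(m)\le m$. An algorithm *meets* $g$ if it ends with at least $g(U_n)$ yen on every sequence.

**The Threat Based Strategy for $g$**

Set $w_0=m$. In period $i$:

1. Set $w_i=\max\{w_{i-1},\,g(U_i)\}$.
2. If $w_i>w_{i-1}$, convert $s_i=(w_i-w_{i-1})/(e_i-m)$ dollars. Otherwise set $s_i=0$.

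Any dollars that remain are then converted at the last rate $e_n$.

Since $w_{i-1}\ge g(U_{i-1})$, rule 2 trades only at a *new high*, that is, when $e_i>U_{i-1}\ge m$. In particular, it never divides by zero.

Call the strategy *solvent* if $\sum_i s_i\le1$ on every sequence. A solvent strategy is an online algorithm. It meets $g$, because by (3.1) it ends with at least $w_n\ge g(U_n)$ yen.

For $a,b\ge1$, let $\mathrm{TS}(a,b)$ be the threat based strategy for

$$g_{a,b}(u)=\begin{cases}u/a&\text{if }u<m+\Delta,\\ u/b&\text{if }u\ge m+\Delta.\end{cases}$$

Al-Binali's **Trading Strategy 2** is $\mathrm{TS2}=\mathrm{TS}(tr^\star,\hat r^\star)$. It converts just enough to secure the ratio $tr^\star$ until the forecast comes true, and just enough to secure $\hat r^\star$ from then on. What must be proved is that it can afford to do so.

## 3.2 Proof of Optimality and Risk-Tolerance

**Lemma 3.1** *If some online algorithm $A$ meets a target $g$, then the threat based strategy for $g$ is solvent.*

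**Proof:** Fix any sequence. Had the rate dropped to $m$ for good after period $i$, then $A$ would have ended with $w_i^A$ yen, so $w_i^A\ge g(U_i)$. Since $w_i^A$ starts at $m$ and never decreases, $w_i^A\ge w_i$ for all $i$.

For $m<z\le w_n$, let $p(z)$ be the rate in the first period $i$ with $w_i\ge z$. Define $p^A(z)$ in the same way from $w_i^A$. Algorithm $A$ reaches the level $z$ no later than the strategy does, and the strategy reaches it at a new high. Hence $m<p^A(z)\le p(z)$, and

$$\sum_i s_i=\int_m^{w_n}\frac{dz}{p(z)-m}\ \le\ \int_m^{w_n}\frac{dz}{p^A(z)-m}\ \le\ \sum_i s_i^A=1 .$$

The two outer steps are rule 2 and (3.1). Indeed, $p(z)=e_i$ on $(w_{i-1},w_i]$, and $p^A(z)=e_i$ on $(w_{i-1}^A,w_i^A]$. ■

**Theorem 3.2** *For all $n\ge1$, $t\ge1$ and $0\le\Delta\le M-m$, TS2 is solvent and risk-tolerant, and no risk-tolerant online algorithm has a smaller restricted ratio for the forecast $F_2$.*

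**Proof:** On a fixed sequence, each $w_i$ of $\mathrm{TS}(a,b)$ is continuous in $(a,b)$, and therefore so is $\sum_i s_i$. Solvency is thus preserved under limits of $(a,b)$.

Every algorithm $A$ meets $g_{r_A,r_A}$. Applying Lemma 3.1 and letting $r_A\to r^\star$, we find that $\mathrm{TS}(r^\star,r^\star)$ is solvent. So $I_t$ is nonempty and $\hat r^\star\le r^\star\le tr^\star$.

Every $A\in I_t$ meets $g_{tr^\star,\hat r_A}$. Applying Lemma 3.1 and letting $\hat r_A\to\hat r^\star$, we find that TS2 is solvent, and so it meets its target. Its ratio is therefore at most $tr^\star$ on every sequence, and at most $\hat r^\star$ on $F_2$. ■

**Corollary 3.3** *The optimal restricted ratio $\hat r^\star$ is the least $b\ge1$ for which $\mathrm{TS}(tr^\star,b)$ is solvent.*

**Proof:** The value $b=\hat r^\star$ gives a solvent strategy. A solvent strategy with smaller $b$ would be risk-tolerant and would have restricted ratio below $\hat r^\star$. ■

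## 3.3 Remarks on the Statement

**Remark 3.4** Rule 2 of TS2 in [1] also describes the first stage as converting $1/t$ times as much as $\mathrm{TS}(r^\star,r^\star)$. That version starts trading above $mr^\star$ rather than above $mtr^\star$, and it is not optimal in general.

To see this, take $n\ge2$, $\Delta=M-m$ and $tr^\star\ge M/m$. Every algorithm is then risk-tolerant, and waiting for the rate $M$ gives restricted ratio $1$. The scaled version has ratio greater than $1$ when $mr^\star<e_1<M=e_2$.

**Remark 3.5** Lemma 5.2 of [1] asserts the strict inequality $\hat r^\star<r^\star$, as a step towards risk-tolerance. We need only $\hat r^\star\le r^\star$, and equality can occur. If $m+\Delta<mr^\star$, then every algorithm has ratio at most $(m+\Delta)/m<r^\star$ outside $F_2$, so $\hat r_A=r_A\ge r^\star$.

**Remark 3.6** Theorem 3.2 also holds against randomized algorithms, judged by their expected yen on each fixed sequence. As observed in [4], the expected trades of such an algorithm form a deterministic algorithm with the same return.

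## 3.4 Computing $\hat r^\star$

The report [1] leaves the value of $\hat r^\star$ to later work. For completeness we derive it from Corollary 3.3, using the geometric sequences of [1, 4].

Let $n\ge2$ and $\Delta>0$, and write $a=tr^\star$, $L=m(a-1)$ and $D=M-m$. We have $L>0$, because $\mathrm{TS}(1,1)$ spends its whole dollar at any first rate above $m$ and so is not solvent. Put $\phi_0=0$ and

$$\phi_k(p,q)=k\left(1-(p/q)^{1/k}\right)\qquad(k\ge1).$$

If $0<p=x_0\le x_1\le\dots\le x_j\le q$ and $j\le k$, then padding with repeated terms and applying the arithmetic-geometric mean inequality gives

$$\sum_{i=1}^j\left(1-\frac{x_{i-1}}{x_i}\right)\le\phi_k(p,q). \tag{3.2}$$

Equality holds for the $k$-step geometric progression from $p$ to $q$.

**Lemma 3.7** *For $n\ge2$ and $0<\Delta\le D$,*

$$\hat r^\star=\sup\ \frac{m+x+x\,\phi_{n-k-1}(x,D)}{(m+u)/a+x\left(1-\phi_k(L,u)/a\right)},$$

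*where the supremum is over triples $(k,u,x)$ with $\Delta\le x\le D$ and either $k=0$, $u=L$, or $1\le k<n$, $L<u<\Delta$.*

**Proof:** Let $1\le b\le a$. We claim that $\mathrm{TS}(a,b)$ is solvent exactly when every such triple satisfies

$$B=\frac{\phi_k(L,u)}{a}+\frac1x\left(\frac{m+x}{b}-\frac{m+u}{a}\right)+\frac{\phi_{n-k-1}(x,D)}{b}\le1 .$$

Suppose first that $B\le1$ for every triple. Until the forecast comes true, the strategy trades as $\mathrm{TS}(a,a)$ does, and the latter is solvent by Lemma 3.1 since $a\ge r^\star$. So we need only consider sequences on which rule 2 also trades later.

Let the trades be at rates $m+x_1<m+x_2<\cdots$, with $k$ of them before the forecast comes true. Put $x_0=L$, $u=x_k$ and $x=x_{k+1}$. Trade $i$ raises the secured amount to $(m+x_i)/a$ if $i\le k$, and to $(m+x_i)/b$ otherwise. Trade $k+1$ costs the middle term of $B$, and (3.2) bounds the earlier and later trades by the other two terms. The total is at most $B\le 1$.

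Conversely, given a triple, offer rates $e_i=m+x_i$ as follows. The $x_i$ rise geometrically from $x_0=L$ to $u$ in $k$ steps, jump to $x$, and rise geometrically to $D$ in the remaining $n-k-1$ steps. The strategy spends $\sum_i(w_i-w_{i-1})/x_i$. This expression is nondecreasing in each of $w_1,\dots,w_n$, because the $x_i$ are nondecreasing. Replacing each of these $w_i$ by its lower bound $g_{a,b}(e_i)$ gives exactly $B$. So solvency implies $B\le1$, which proves the claim.

The denominator in the lemma is positive, since $\phi_k(L,u)/a$ is an amount spent by the solvent strategy $\mathrm{TS}(a,a)$. Hence $B\le1$ says that $b$ is at least the displayed fraction. That fraction equals $1$ at $(0,L,D)$, so the supremum is at least $1$. Corollary 3.3, with $\hat r^\star\le a$, completes the proof. ■

# Chapter 4. Conclusion

We have shown that TS2, with its first stage defined by the tolerated ratio, is an optimal risk-tolerant algorithm for the forecast $F_2$. The proof uses two facts about the threat based strategy: it secures each yen as late as its guarantee allows, and it trades only at new highs. Neither depends on the shape of the target. Lemma 3.1 therefore applies to any guarantee that depends only on the maximum rate, including those given by several forecast levels at once.
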